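# Simultaneous Asymptotic Inference for Rank Correlations across Lags and Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pohle, Wermuth and Weiß (2025) proved asymptotic normality of five classical rank correlations for time series with arbitrary ties and $\beta$-mixing coefficients of order $h^{-a}$, $a>1$. Their theorem concerns a fixed number of coefficients and gives no rate. We show that the normal approximation holds jointly, uniformly over rectangles, for $p$ coefficients computed from any pairs of series at any lags up to half the sample size $n$. Their correlation matrix may be singular. For $1<a<3$ and every $p\ge2$, the worst-case error has the exact order
$$\min\Big\{1,\ \big((\log p)^{3a+1}/n^{a-1}\big)^{1/(2a+2)}\Big\}.$$
A further bound requires only summable mixing coefficients. We also obtain simultaneous confidence bands for rank correlograms and rank correlation matrices.

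**Keywords:** Kendall's tau; Spearman's rho; Ties; Correlogram; Absolute regularity; Confidence bands

## 1 Introduction

Rank correlations between time series are seldom examined one at a time. Lead–lag relations are read from a cross-correlogram, and panels are summarized by correlation matrices, often at many lags. The number of coefficients is then comparable to the sample size $n$ or far larger, and pointwise confidence intervals say little about the picture as a whole.

Pohle, Wermuth and Weiß (2025), henceforth PWW, developed pointwise inference for Kendall's $\tau$, Spearman's $\rho$, Goodman–Kruskal's $\gamma$, Kendall's $\tau_b$ and grade correlation $\rho_b$. They build on Hoeffding (1948), Denker and Keller (1983) and Dehling et al. (2017). Their main result, Proposition 5.2, gives asymptotic normality under arbitrary ties if $\sum_h\beta_h^{\delta/(2+\delta)}<\infty$ for some $\delta>0$. This amounts to $\beta_h=O(h^{-a})$ for some $a>1$. Later work on dependent U-statistics adds functional limits (Giraudo, 2026), other dependence structures (Tsyawo, 2026) and scalar Berry–Esseen bounds (Jirak and Wu, 2026).

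Growing dimension is well understood for independent data. Chernozhukov et al. (2017, 2022) approximated sums over rectangles, and Chen (2018) treated U-statistics. He and Cheng (2026) and Chernozhukov et al. (2026) found the optimal rate for sums with arbitrary covariance. An extension to physical dependence is given in arXiv:2612.26982. For sums of strongly mixing vectors with exponential-type decay, Chang et al. (2024) obtain $n^{-1/9}$ up to logarithms.

Bounds for mixing vectors do not reach the correlogram, because stacking many lags destroys the mixing rate. Even for iid data, the $m$-dependent bound of Chang et al. permits only $o(n^{1/4})$ stacked lags. The closest results on many lags that we know concern product moments. Xiao and Wu (2014) derive a Gumbel limit over $O(n^\eta)$ autocovariances, $\eta<1$, under physical dependence, and Koike (2023) treats homogeneous sums of independent variables.

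We strengthen the theorem of PWW in three ways. First, we prove a finite-sample bound for the joint law of $p$ rank correlations at arbitrary lags up to $n/2$, assuming only $\sum_h\beta_h<\infty$. Under the mixing assumption of PWW, it covers all these lags at once and allows $\log p$ to grow like a power of $n$. Secondly, for $1<a<3$ we determine the worst-case error up to a constant factor. It vanishes if and only if $\log p=o(n^{(a-1)/(3a+1)})$. Thirdly, we show that their variance estimator is uniformly consistent and construct simultaneous confidence bands. For $a\ge3$ our upper and lower bounds do not match.

Section 2 defines the coefficients, Section 3 states the results and Section 4 concludes. Appendix A develops Gaussian approximation for lagged sums. Its key is a covariance inequality whose random weights depend on the time points but not on the lag. Appendix B proves the upper bounds, and Appendix C contains the example behind the lower bound.

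## 2 Rank Correlations at Arbitrary Lags

### 2.1 Population Coefficients and Scores

Let $(X,Y)$, $(X',Y')$ and $(X'',Y'')$ be independent with law $P$. Put
$$\tau=\mathrm E[\operatorname{sgn}(X-X')\operatorname{sgn}(Y-Y')],\qquad \rho=3\,\mathrm E[\operatorname{sgn}(X-X')\operatorname{sgn}(Y-Y'')],$$
and $\nu=\mathrm P(X=X'\text{ or }Y=Y')$. Write $\tau_X,\rho_X$ for the coefficients of $(X,X)$, and likewise for $Y$. The versions adjusted for ties are
$$\gamma=\frac{\tau}{1-\nu},\qquad \tau_b=\frac{\tau}{\sqrt{\tau_X\tau_Y}},\qquad \rho_b=\frac{\rho}{\sqrt{\rho_X\rho_Y}}.$$
Each of $\tau_X,\tau_Y,\rho_X,\rho_Y$ is at least $1-\nu$.

The *score* $\psi(x,y)$ of a coefficient $\delta$ is its influence function: the derivative of $\delta$ at $P$ in the direction of the point mass at $(x,y)$ minus $P$. In the notation of PWW, the scores of $\tau$ and $\rho$ are $2k_1^{(\tau)}$ and $3k_1^{(\rho)}$. The other three follow by the chain rule.

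### 2.2 Empirical Coefficients

We observe $Z_1,\dots,Z_n$, $n\ge4$, from a strictly stationary vector process of any dimension. For each $j=1,\dots,p$, choose one of the five coefficients, two components $X,Y$ of $Z$, and a lag $0\le h_j\le n/2$. The components may coincide. Negative lags are covered by exchanging them.

Let $P_j$ be the law of $(X_t,Y_{t+h_j})$, and let $\widehat P_j$ be the empirical law of the $n_j=n-h_j$ observed pairs. Denote the coefficient and its score by $\delta_j,\psi_j$ at $P_j$ and by $\widehat\delta_j,\widehat\psi_j$ at $\widehat P_j$. For $\tau$ we multiply $\widehat\delta_j$ by $n_j/(n_j-1)$, so that all estimators agree with those of PWW. Ratios with denominator zero are set to zero. Define
$$\xi_{jt}=\psi_j(X_t,Y_{t+h_j}),\qquad \sigma_{jk}=\sum_{s\in\mathbb Z}\mathrm E[\xi_{j0}\xi_{ks}],\qquad \sigma_j^2=\sigma_{jj}.$$

## 3 Asymptotic Theory

### 3.1 Assumptions and Consistency

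For $h\ge1$, let $\beta_h$ be the total variation distance between the joint law of $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge h}$ and the product of their laws. Set $\beta_0=1$.

**Assumption 1.** $\sum_{h\ge0}\beta_h\le K$.

**Assumption 2.** For every $j$, $\nu(P_j)\le1-1/K$ and $\sigma_j^2\ge1/K$.

Neither assumption asks for continuous marginals or restricts the correlations between the estimators. The process, the lags and $p$ may change with $n$. Constants $c,C$ depend only on $K$, and on $a$ where it appears. We write
$$\ell=\log(3p),\qquad J=\lceil\log_2(2n)\rceil,\qquad \omega(L)=\sum_{h\ge0}\min\Big\{1,\frac{h+1}{L}\Big\}\beta_h .$$
The function $\omega$ decreases to zero, and $\omega(L)\ge1/L$ for $L\ge 1$.

**Proposition 3.1 (Consistency).** Under Assumptions 1 and 2, for all $x>0$,
$$\mathrm P\big(\max_j|\widehat\delta_j-\delta_j|>x\big)\le CJ^5\ell/(nx^2).$$

### 3.2 Asymptotic Distributions

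Let $T_j=\sqrt{n_j}(\widehat\delta_j-\delta_j)/\sigma_j$, and let $N\sim\mathcal N(0,R)$ with
$$R_{jk}=\frac{\min(n_j,n_k)}{\sqrt{n_jn_k}}\,\frac{\sigma_{jk}}{\sigma_j\sigma_k}.$$
As an entrywise product of two correlation matrices, $R$ is a correlation matrix. Put
$$\Delta=\sup_{\mathcal A}|\mathrm P(T\in\mathcal A)-\mathrm P(N\in\mathcal A)|,\qquad \varepsilon_a=\Big(\frac{\ell^{3a+1}}{n^{a-1}}\Big)^{1/(2a+2)},$$
where $\mathcal A$ runs over all rectangles in $\mathbb R^p$. The following is our main result.

**Proposition 3.2 (Simultaneous Normal Approximation).** Let Assumptions 1 and 2 hold.

(i) For every integer $L\ge1$,
$$\Delta\le C\Big(\frac{L\ell^{3/2}}{\sqrt n}+\frac{\sqrt{n\ell}\;\omega(L)}{L}\Big).$$

(ii) If $\beta_h\le Kh^{-a}$ for all $h\ge1$, where $1<a<3$, then $\Delta\le C\varepsilon_a$.

The lags do not enter either bound. A process that mixes faster satisfies (ii) for every $a<3$.

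**Corollary 3.3.** Let Assumptions 1 and 2 hold, and let $\beta_h\le\beta_h^*$ for a sequence not depending on $n$. Then $\Delta\to0$ in each of the following cases:

(a) $\sum_h\beta_h^*<\infty$ and $p$ is bounded;

(b) $\sum_{h\ge1}\beta_h^*\log^2h<\infty$ and $p$ grows at most polynomially in $n$;

(c) $\beta_h^*=O(h^{-a})$ with $1<a<3$, and $\log p=o(n^{(a-1)/(3a+1)})$.

Case (a) with $p=1$ and lag zero gives the nondegenerate limits of PWW under a weaker mixing condition. Case (b), whose mixing condition is still weaker than theirs, covers the correlograms of polynomially many series up to lag $n/2$.

### 3.3 Optimality

**Proposition 3.4 (Lower Bound).** Let $a>1$ and fix any of the five coefficients. There are $c>0$ and $n_0$, depending only on $a$, with the following property. For all $n\ge n_0$ and $p\ge2$, there are a process with binary components and $p$ coefficients of this type at lag zero such that Assumptions 1 and 2 hold with $K=8$, $\beta_h\le h^{-a}$, and
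$$\Delta\ge c\min\{1,\varepsilon_a\}.$$

Hence, for $1<a<3$ and $K\ge8$, the worst-case error has order $\min\{1,\varepsilon_a\}$, and the growth condition in Corollary 3.3(c) is necessary.

### 3.4 Variance Estimation

With $\widehat\xi_{jt}=\widehat\psi_j(X_t,Y_{t+h_j})$ and an integer bandwidth $b$, the Bartlett estimator of PWW is
$$\widehat\sigma_j^2=\frac1{n_j}\sum_{s,t\le n_j}\Big(1-\frac{|s-t|}{b}\Big)_+\widehat\xi_{js}\widehat\xi_{jt}.$$

**Proposition 3.5 (Uniform Consistency).** Let Assumptions 1 and 2 hold. If $b\ell^{3/2}/\sqrt n\to0$ and $\ell\,\omega(b)\to0$, then $\max_j|\widehat\sigma_j/\sigma_j-1|=o_{\mathrm P}(1/\ell)$.

For a fixed process and fixed $p$, the conditions reduce to those of PWW: $b\to\infty$ and $b=o(\sqrt n)$.

### 3.5 Confidence Bands and Tests

We use a block multiplier bootstrap. Let $e_1,e_2,\dots$ be independent fair signs, independent of the data. Let $c^*$ be the $(1-\alpha)$-quantile, given the data, of
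$$\max_j\frac{1}{\widehat\sigma_j\sqrt{n_j}}\Big|\sum_{t\le n_j}e_{\lceil t/b\rceil}\widehat\xi_{jt}\Big|.$$

**Proposition 3.6 (Simultaneous Coverage).** Let Assumptions 1 and 2 hold. If $b\ell^{3/2}/\sqrt n\to0$ and $\ell^2\omega(b)\to0$, then
$$\mathrm P\Big(|\widehat\delta_j-\delta_j|\le c^*\,\widehat\sigma_j/\sqrt{n_j}\ \text{ for all }j\Big)\to1-\alpha .$$

Under polynomial mixing and for polynomial $p$, the choice $b\asymp n^{1/3}$ of PWW is admissible. For $1<a<2$, the choice $b\asymp(n/\ell)^{1/(a+1)}$ works on the whole range of Corollary 3.3(c). Rejecting whenever the band for a cross-correlogram misses zero gives a test of independence with asymptotic level $\alpha$, without specifying a lag in advance.

## 4 Conclusion

The mixing assumption under which PWW approximate one rank correlation suffices to approximate exponentially many jointly, at lags of the order of the sample size. For $1<a<3$, both the error and the admissible dimension are determined exactly.

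Two gaps remain. For $a\ge3$ our upper bound approaches $(\ell^5/n)^{1/4}$, whereas the lower bound approaches $(\ell^3/n)^{1/2}$ as $a\to\infty$. Moreover, the conditions of Proposition 3.6 force $\ell^7=o(n)$, so for $a\ge2$ the bootstrap is not justified on the full range of the normal approximation. We have not studied the bands by simulation.

# Appendices

## A Gaussian Approximation for Lagged Sums under Weak Dependence

Assumption 1 is in force, and $|\cdot|_\infty$ denotes the largest absolute entry.

An *array* is a finite family of centered variables $\xi_i$ bounded by $C$. Each index $i$ has a coordinate $j(i)\le p$ and a set $U_i\subset\{1,\dots,n\}$ of one to four times, and $\xi_i$ is a function of $Z_{U_i}$. Within each coordinate, every time belongs to at most four sets $U_i$. The sum $S$ of the array has entries $S_j=\sum_{j(i)=j}\xi_i$. Appending the negatives of all coordinates gives another array and changes $\ell$ by a bounded factor.

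Let $d$ denote the distance between sets of times. Given a set $U$ of bounded size, a coordinate and $g\ge0$, only boundedly many $i$ in that coordinate satisfy $d(U_i,U)=g$. Now fix $2\le r\le4$ coordinates and a time $u$. Choosing a tree, its edge lengths and then the indices one after another gives
$$\#\{r\text{-tuples that involve }u\text{ and have a spanning tree with longest edge }g\}\le C(g+1)^{r-2}.\tag{A.1}$$
The *spread* of a tuple is the largest distance at which it can be split into two nonempty groups. It equals the longest edge of a minimal spanning tree.

Covariance inequalities with a random weight are familiar from Viennet (1997). We need one family of weights that serves all lag patterns. Put $\bar\beta_g=\beta_{\lfloor g/c_0\rfloor}$ with $c_0=2^{68}$.

**Lemma A.1.** There are random variables $B_{u,g}\ge\bar\beta_g$ with $\mathrm EB_{u,g}\le C\bar\beta_g$ and the following property. Let $U$ have at most 12 elements, let $Y$ be a bounded function of $Z_U$, and let $\Phi$ be a bounded function of $\{Z_s:d(s,U)\ge g\}$. Then
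$$|\operatorname{Cov}(Y,\Phi)|\le\|Y\|_\infty\,\mathrm E\Big[|\Phi|\sum_{u\in U}B_{u,g}\Big].$$

*Proof.* Let $v_0=\lfloor g/c_0\rfloor$. If $v_0=0$, take $B_{u,g}=2$.

Otherwise, let $b_{u,v}$ be the total variation distance between the law of $(Z_s)_{|s-u|\le v}$ and its conditional law given $(Z_s)_{|s-u|>2v}$. Separating the left, middle and right blocks and rejoining the outer two shows that $\mathrm Eb_{u,v}\le3\beta_v$.

There are at most 66 pairwise distances in $U$. For some $v\in\mathcal V=\{v_0,2v_0,\dots,2^{66}v_0\}$, none of them lies in $(v,2v]$. Being within distance $v$ is then an equivalence relation on $U$. Call its classes $U^{(q)}$ and choose $u_q\in U^{(q)}$. The other classes and the set $O=\{s:d(s,U)\ge g\}$ are farther than $2v$ from $u_q$.

Replace the classes by independent copies one at a time. Convexity of total variation yields
$$\Big\|\mathcal L(Z_U\mid Z_O)-\bigotimes_q\mathcal L(Z_{U^{(q)}})\Big\|_{TV}\le\sum_q\mathrm E[b_{u_q,v}\mid Z_O].$$
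Taking expectations bounds the distance of $\mathcal L(Z_U)$ from the same product. Hence
$$|\mathrm E[Y\mid Z_O]-\mathrm EY|\le2\|Y\|_\infty\sum_q\mathrm E[b_{u_q,v}+3\beta_{v_0}\mid Z_O].$$
Multiply by $|\Phi|$, take expectations and set $B_{u,g}=2\sum_{v\in\mathcal V}(b_{u,v}+3\beta_{v_0})$. ∎

In particular, a joint cumulant of two, three or four summands with spread $g$ is $O(\bar\beta_g)$.

Fix an integer $L\ge1$ and a sufficiently large constant $C_0$. Consider smooth functions $F_1,\dots,F_p$ on $\mathbb R^p$ such that, for $r\le4$ and all $x$,
$$\sum_{j_1,\dots,j_r}M_{j_1\dots j_r}(x)\le AL^{1-r},\qquad M_{j_1\dots j_r}(x)=\sup_{|z|_\infty\le C_0L}|\partial_{j_2}\cdots\partial_{j_r}F_{j_1}(x+z)|.\tag{A.2}$$
Let $\kappa_{jkm}$ be the sum of $\mathrm E[\xi_{i_1}\xi_{i_2}\xi_{i_3}]$ over all triples with coordinates $j,k,m$ and spread below $L$. The next lemma uses the expansion by successive removal and centering of Tikhomirov (1980) and Heinrich (1982).

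**Lemma A.2.** Under (A.2), put
$$E_1=\sum_j\mathrm E[S_jF_j(S)],\quad E_2=\sum_{j,k}\operatorname{Cov}(S_j,S_k)\,\mathrm E\partial_kF_j(S),\quad E_3=\frac12\sum_{j,k,m}\kappa_{jkm}\,\mathrm E\partial_k\partial_mF_j(S).$$
Then:

(i) $|E_1|\le CAn/L$;

(ii) $|E_1-E_2|\le CAn\,\omega(L)/L$;

(iii) if $\beta_h\le Kh^{-a}$ with $2\le a<3$, then $|E_1-E_2-E_3|\le CAnL^{-a}$.

*Proof. Removing summands.* For weights $w_i\in[0,1]$, let $S(w)$ be the sum of the array $w_i\xi_i$. For a set $U$ and $0\le x\le L$, define
$$(\Theta_x^Uw)_i=w_i\min\{1,(d(U_i,U)+1-x)_+\}.$$
As $x$ increases, summands are erased in order of their distance from $U$. Differentiating in $x$ gives, for smooth $\Phi$ and with $d_i=d(U_i,U)$,
$$\Phi(S(w))=\Phi(S(\Theta_L^Uw))+\sum_{i:\,d_i<L}w_i\xi_i\int_{d_i}^{d_i+1}\partial_{j(i)}\Phi(S(\Theta_x^Uw))\,dx.\tag{A.3}$$

A *chain* is a tuple $(i_1,\dots,i_r)$ whose gaps $g_q=d(U_{i_q},V_{q-1})$, $q\ge2$, are below $L$. Here $V_q=U_{i_1}\cup\dots\cup U_{i_q}$. Let $g$ be the largest gap. Start from $Y_1=\xi_{i_1}$, $\Phi_1=F_{j(i_1)}$ and $w^1\equiv1$, and put
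$$Y_{q+1}=(Y_q-\mathrm EY_q)\xi_{i_{q+1}},\qquad\Phi_{q+1}=\partial_{j(i_{q+1})}\Phi_q,\qquad w^{q+1}=\Theta^{V_q}_{x_{q+1}}w^q,$$
where $x_{q+1}\in[g_{q+1},g_{q+1}+1]$. By (A.3),
$$\begin{aligned}\mathrm E[Y_r\Phi_r(S(w^r))]={}&\mathrm EY_r\;\mathrm E\Phi_r(S(w^r))+\operatorname{Cov}\big(Y_r,\Phi_r(S(\Theta_L^{V_r}w^r))\big)\\&+\sum_{i_{r+1}}w^r_{i_{r+1}}\int\mathrm E[Y_{r+1}\Phi_{r+1}(S(w^{r+1}))]\,dx_{r+1}.\end{aligned}\tag{A.4}$$
We iterate this identity, starting from $E_1$. Each chain receives total weight at most one, and all arguments stay within $C_0L$ of $S$.

*Bounding the terms.* Take a chain of positive weight and length $r\ge2$, and choose $q$ with $g_{q+1}=g$. The indices $i_{q+1},\dots,i_r$ and all summands present in $S(w^r)$ are at distance at least $g$ from $V_q$. Moreover,
$$Y_r=(Y_q-\mathrm EY_q)\,\xi_{i_{q+1}}\cdots\xi_{i_r}-\sum_{q<s<r}(\mathrm EY_s)\,\xi_{i_{s+1}}\cdots\xi_{i_r}.$$
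Lemma A.1 and induction give $|\mathrm EY_s|\le C\bar\beta_g$ for $q<s\le r$. With $j_q=j(i_q)$, a second application gives
$$|\mathrm E[Y_r\Phi_r(S(w^r))]|\le C\,\mathrm E\Big[M_{j_1\dots j_r}(S)\sum_{u\in V_r}B_{u,g}\Big].$$

Sum first over the chains with given coordinates. By (A.1), the factor multiplying $M_{j_1\dots j_r}(S)$ is at most $C\sum_{g<L}(g+1)^{r-2}\sum_{u\le n}B_{u,g}$. This factor does not depend on the coordinates, so (A.2) applies inside the expectation. The chains of length $r$ therefore contribute at most $CAn\Lambda_r$, where
$$\Lambda_r=L^{1-r}\sum_{g<L}(g+1)^{r-2}\bar\beta_g.$$

At most $CL^{r-1}$ chains with given coordinates involve a given time. The same argument thus bounds the covariance terms in (A.4) by $CAn\bar\beta_L$ in total, and $\bar\beta_L\le C\min(\Lambda_2,\Lambda_3,\Lambda_4)$.

Finally, $|S-S(w^r)|_\infty\le C(g+1)$. Replacing $S(w^r)$ by $S$ in the first term of (A.4) therefore costs $CAn\Lambda_{r+1}$ in total.

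*Parts (i) and (ii).* Since $\mathrm EY_1=0$ and $\Lambda_2\le C/L$, stopping at length two proves (i).

Now stop at length three. Chains of length two have weight one. They produce $E_2$, apart from pairs at distance at least $L$, which contribute at most $CAnL^{-1}\sum_{g\ge L}\bar\beta_g$. As $\Lambda_3+L^{-1}\sum_{g\ge L}\bar\beta_g\le C\omega(L)/L$, part (ii) follows.

*Part (iii).* Stop at length four. Both $\Lambda_4$ and $L^{-1}\sum_{g\ge L}\bar\beta_g$ are $O(L^{-a})$.

For a chain of length three, $\mathrm EY_3=\mathrm E[\xi_{i_1}\xi_{i_2}\xi_{i_3}]$. Its weight is $1$, $1/2$ or $0$ according as the distance from $i_1$ to $i_3$ exceeds, equals or falls short of that to $i_2$. The weights of $(i_1,i_2,i_3)$ and $(i_1,i_3,i_2)$ thus add up to the indicator that the spread is below $L$. This produces $E_3$.

It remains to improve the cost of replacing $S(w^2)$ by $S$. With $w'=\theta+(1-\theta)w^2$,
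$$\Phi_2(S)-\Phi_2(S(w^2))=\sum_{i:\,d(U_i,U_{i_1})\le g}(1-w_i^2)\int_0^1\xi_i\,\partial_{j(i)}\Phi_2(S(w'))\,d\theta .$$
Apply (A.3) with $U=U_i$, and then Lemma A.1. The expectation of the integrand is at most
$$C\sum_{u\in U_i}\mathrm E\Big[M_{j_1j_2j(i)}(S)B_{u,L}+\sum_kM_{j_1j_2j(i)k}(S)\sum_{g'<L}B_{u,g'}\Big]$$
in absolute value. For given coordinates, $g$ and $u\in U_i$, there are at most $C(g+1)$ triples $(i_1,i_2,i)$. The total cost is therefore at most
$$CAn\,(L^{-2}\bar\beta_L+L^{-3})\sum_{g<L}(g+1)\bar\beta_g\le CAn\Lambda_4.\qquad∎$$

**Lemma A.3.** For $x>0$, $\mathrm E(|S|_\infty-x)_+\le Cn\ell/x$. In particular, $\mathrm E|S|_\infty\le C\sqrt{n\ell}$.

*Proof.* For $x<\ell$, use $|S|_\infty\le Cn$. Otherwise append the negatives, let $L=\lfloor x/\ell\rfloor$ and take $F_j(z)=e^{z_j/L}/\sum_ke^{z_k/L}$. Then (A.2) holds with $A=C$. The sum $\sum_jS_jF_j(S)$ is nonnegative by symmetry. It is also at least $|S|_\infty-L\log(2p)$, because the entropy of the weights $F_j$ is at most $\log(2p)$. Apply Lemma A.2(i). ∎

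Now let $N\sim\mathcal N(0,R)$ for any correlation matrix $R$. Nazarov's inequality (Nazarov, 2003; Chernozhukov et al., 2017, Lemma A.1) states that
$$\mathrm P(N\le y+t\mathbf 1)-\mathrm P(N\le y)\le Ct\sqrt\ell\qquad\text{for all }y\in\mathbb R^p,\ t>0.$$
With a vector $\zeta$ of independent standard Gumbel variables, define
$$f_{y,\lambda}(x)=\exp\Big(-\sum_je^{(x_j-y_j)/\lambda}\Big)=\mathrm P(x\le y-\lambda\zeta).$$
Part (ii) below applies Nazarov's normal cone argument to faces of codimension two, as in Fang et al. (2023).

**Lemma A.4.** Let $f=f_{y,\lambda}$. Then $\partial_{km}f\ge0$ for $k\ne m$, and:

(i) for $1\le r\le4$, $\ \sum_{j_1,\dots,j_r}\mathrm E\sup_{|z|_\infty\le C_0\lambda}|\partial_{j_1\dots j_r}f(N+z)|\le C\sqrt\ell\,\lambda^{1-r}$;

(ii) $\sum_{k\ne m}(1-R_{km}^2)\,\mathrm E\big[\partial_{km}f(N)+\lambda\sum_j|\partial_{jkm}f(N)|\big]\le C\ell$;

(iii) if $W_{km}$ are standard normal and jointly Gaussian with $N$, then $\sum_{k\ne m}\mathrm E[|W_{km}|\,\partial_{km}f(N)]\le C\ell/\lambda$.

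*Proof.* Write $v_j=e^{(x_j-y_j)/\lambda}$ and $v=\sum_jv_j$. For $k\ne m$ we have $\partial_{km}f=\lambda^{-2}v_kv_me^{-v}$.

(i) The shift $z$ changes each $v_j$ by a bounded factor. The sum of the suprema is thus at most $C\lambda^{-r}(v+v^r)e^{-2cv}\le C\lambda^{-r}ve^{-cv}$. For a suitable $y'$, the function $cve^{-cv}$ equals $\lambda\,\partial_tf_{y'+t\mathbf1,\lambda}$ at $t=0$. By Nazarov's inequality its mean is at most $C\lambda\sqrt\ell$.

(ii) We have $\lambda\sum_j|\partial_{jkm}f|\le C\lambda^{-2}v_kv_me^{-v/2}$, which is a multiple of $\partial_{km}f$ with shifted $y$. So it suffices to treat the first term.

For $|R_{km}|<1$, the mean $\mathrm E\partial_{km}f(N)$ is the average over $z=y-\lambda\zeta$ of
$$q_{km}=\varphi_{km}(z_k,z_m)\,\mathrm P(N_j<z_j\text{ for }j\ne k,m\mid N_k=z_k,N_m=z_m),$$
where $\varphi_{km}$ is the density of $(N_k,N_m)$. Fix $z$. Represent $N_j=\langle\mathbf u_j,N_0\rangle$ with unit vectors $\mathbf u_j$ and a standard Gaussian vector $N_0$.

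Let $\mathcal F_{km}$ be the part of the polyhedron $\{x:\langle\mathbf u_j,x\rangle\le z_j\text{ for all }j\}$ where exactly the constraints $k,m$ are active. The sets
$$\mathcal F_{km}+\{s\mathbf u_k+t\mathbf u_m:s,t>0\}$$
are disjoint for different pairs $\{k,m\}$, since their nearest points in the polyhedron lie in $\mathcal F_{km}$.

Let $x_0$ be the point in the span of $\mathbf u_k,\mathbf u_m$ at which both constraints are active. Then $\varphi_{km}(z_k,z_m)=e^{-|x_0|^2/2}/(2\pi\sqrt{1-R_{km}^2})$. The displayed set has Gaussian measure at least
$$(1-R_{km}^2)\,q_{km}\int_0^\infty\!\!\int_0^\infty e^{-(s+t)|x_0|-(s+t)^2/2}\,ds\,dt\ \ge\ \frac{c\,(1-R_{km}^2)\,q_{km}}{(1+|x_0|)^2}.$$
Pairs with $|x_0|^2\le4\ell$ therefore contribute at most $C\ell$. Every other pair has $(1-R_{km}^2)q_{km}\le e^{-2\ell}\le p^{-2}$.

(iii) Use $|W_{km}|\le4\sqrt\ell+(|W_{km}|-4\sqrt\ell)_+$. Part (i) handles the first term.

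For the second, $\partial_{km}f(N)\le\lambda^{-1}\pi_k(N_k)$, where $\pi_k$ is the density of $y_k-\lambda\zeta_k$. Also $|W_{km}|\le|N_k|+|N'|$ for a standard normal $N'$ independent of $N_k$. With $\varphi$ the standard normal density, each pair contributes at most
$$\lambda^{-1}\sup_x\varphi(x)\big\{(|x|-2\sqrt\ell)_++\mathrm E(|N'|-2\sqrt\ell)_+\big\}\le C\lambda^{-1}e^{-2\ell}.\qquad∎$$

**Proposition A.5.** Let $\Delta_S$ be the distance over rectangles between $S/\sqrt n$ and $N$, and let $\theta=|\operatorname{Cov}(S)/n-R|_\infty$. For every integer $L\ge1$,
$$\Delta_S\le C\Big(\frac{L\ell^{3/2}}{\sqrt n}+\frac{\sqrt{n\ell}\,(\omega(L)+\theta)}{L}\Big).$$

*Proof.* After appending the negatives, it suffices to bound $\Delta'=\sup_y|H(y)|$, where $H(y)=\mathrm P(S\le y)-\mathrm P(\sqrt nN\le y)$.

Choose $t=CL\ell$ such that $L|\zeta|_\infty\le t$ with probability at least $3/4$. On this event, Nazarov's inequality gives
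$$\pm H(y\pm t\mathbf1-L\zeta)\ge\pm H(y)-CL\ell^{3/2}/\sqrt n.$$
Off this event, the left side is at least $-\Delta'$. Averaging over $\zeta$ and taking the supremum yields
$$\Delta'\le2\sup_y|\mathrm Ef_{y,L}(S)-\mathrm Ef_{y,L}(\sqrt nN)|+CL\ell^{3/2}/\sqrt n.\tag{A.5}$$

Take $N$ independent of $S$. For $0<u<1$, put
$$F_j(x)=(1-u)^{-1/2}\,\mathrm E\,\partial_jf_{y,L}(\sqrt{1-u}\,x+\sqrt{un}\,N).$$
Gaussian integration by parts gives
$$-2\frac{d}{du}\mathrm Ef_{y,L}(\sqrt{1-u}\,S+\sqrt{un}\,N)=E_1-n\sum_{j,k}R_{jk}\,\mathrm E\partial_kF_j(S).\tag{A.6}$$
By Lemma A.4(i) with $\lambda=L/\sqrt{un}$, condition (A.2) holds with $A=C\sqrt{\ell/(nu(1-u))}$. Lemma A.2(ii) bounds (A.6) by $CAn(\omega(L)+\theta)/L$. Since $\int_0^1A\,du\le C\sqrt{\ell/n}$, the claim follows. ∎

## B Proofs and Additional Lemmas

Assumptions 1 and 2 are in force, so the scores are centered and bounded by $C$.

**Lemma B.1.** Let $g\ge0$. If $|\Phi|\le1$ and $\Phi$ is a function either of $(Z_s)_{s\ge t+g}$ or of $(Z_s)_{s\le t+h_j-g}$, then $|\mathrm E[\xi_{jt}\Phi]|\le C\beta_{\lceil g/2\rceil}$.

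*Proof.* If $h_j\le g/2$, the two factors are separated by at least $g/2$.

Otherwise $P_j$ is within $\beta_{\lceil g/2\rceil}$ of the product of its marginals. Under that product, $\tau=\rho=0$ and their scores are $2s_X(x)s_Y(y)$ and $3s_X(x)s_Y(y)$, where $s_X(x)=\mathrm E\operatorname{sgn}(x-X)$. These coefficients and scores are Lipschitz in total variation. By the quotient rule, for all five coefficients,
$$\psi_j(x,y)=c_js_X(x)s_Y(y)+O(\beta_{\lceil g/2\rceil}),\qquad|c_j|\le C.$$
In the first case, the centered factor $s_X(X_t)$ precedes all others by at least $g/2$. In the second, the centered factor $s_Y(Y_{t+h_j})$ follows all others by at least $g/2$. ∎

Thus $|\mathrm E[\xi_{j0}\xi_{ks}]|\le C\beta_{\lceil|s|/2\rceil}$, whatever the lags, and $\sigma_{jk}$ converges absolutely. The array sum
$$S_j=\sigma_j^{-1}\sqrt{n/n_j}\sum_{t\le n_j}\xi_{jt}$$
satisfies
$$|\operatorname{Cov}(S)/n-R|_\infty\le C\omega(n).\tag{B.1}$$
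Indeed, the number of pairs with time difference $s$ differs from $\min(n_j,n_k)$ by at most $\min(|s|,n)$.

**Lemma B.2.** There is a random variable $D$ with $\mathrm P(D>x)\le CJ^5\ell/(nx^2)$ such that, for all $j$,
$$|\widehat\delta_j-\delta_j|\le CD,\qquad\Big|\widehat\delta_j-\delta_j-\frac1{n_j}\sum_{t\le n_j}\xi_{jt}\Big|\le CD^2 .$$
On the event $\{D\le c\}$, also $\sup_{x,y}|\widehat\psi_j-\psi_j|\le CD$.

*Proof.* Let $P$ be $P_j$ or its image under $(x,y)\mapsto(x,x)$ or $(y,y)$. Let $\widehat P$ be its empirical counterpart and $\mu=\widehat P-P$.

For each marginal, the quantiles of orders $1/n,\dots,(n-1)/n$ and the open intervals they delimit form at most $2n$ cells. Each cell is a point or has probability at most $1/n$. Number the cells increasingly and merge them dyadically. This gives $J+1$ nested partitions of each axis, the coarsest being trivial.

Let $D_0$ be the largest value of $(\sum_I\mu(I)^2)^{1/2}$ over all products of two such partitions and all $3p$ laws $P$. Put $D=J^2D_0+n^{-1/2}$.

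By Khintchine's inequality, each of these norms is at most $C\,\mathrm E_e|\sum_Ie_I\mu(I)|$ for independent fair signs $e_I$. For fixed signs, the variables $n\sum_Ie_I\mu(I)$ form an array sum with $3p(J+1)^2$ coordinates. Jensen's inequality and Lemma A.3 give $\mathrm E(D_0-x)_+\le CJ\ell/(nx)$. The tail bound for $D$ follows.

Each of $\tau,\rho,1-\nu,\tau_X,\tau_Y,\rho_X,\rho_Y$ is a linear combination of the multilinear forms
$$\iint\mathbf 1\{x_1\lessgtr x_2\}\mathbf 1\{y_1\lessgtr y_2\}\,d\mu_1d\mu_2,\qquad\iiint\mathbf 1\{x_1\lessgtr x_2\}\mathbf 1\{y_1\lessgtr y_3\}\,d\mu_1d\mu_2d\mu_3,$$
evaluated at $\mu_i=P$.

Replace all values by their cell numbers. This affects a comparison only if both values fall in the same cell and that cell is not a point. For arguments $P$ or $\widehat P$, the change per comparison is at most
$$\sum_I(P(I)+|\mu(I)|)^2\le2/n+2D_0^2,$$
the sum being over such marginal cells. By multilinearity, the same order applies to arguments $\mu$.

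A strict inequality between cell numbers holds exactly when, at one of $J$ levels, they lie in the left and right halves of the same dyadic interval. Each discretized form is thus a sum of $J^2$ terms. By the Cauchy–Schwarz inequality, each term is at most the product of the Euclidean norms of the cell masses of its arguments. These norms are at most $D_0\le\sqrt2$ for $\mu$ and at most one for a probability measure.

Expanding at $\widehat P=P+\mu$, the terms linear in $\mu$ are therefore $O(D)$, and the others are $O(D^2)$. If $D\le c$, the denominators stay away from zero and Taylor's formula gives the first two claims. If $D>c$, they hold by boundedness. The factor $n_j/(n_j-1)$ contributes $O(1/n)$.

For the scores, one argument is a point mass. The discretization error is then $O(1/n+D_0)$, and the same expansion gives the last claim. ∎

Proposition 3.1 is part of this lemma.

**Proof of Proposition 3.2(i), and of (ii) for $a<2$.** Lemma B.2 gives $|T-S/\sqrt n|_\infty\le C\sqrt nD^2$. By Nazarov's inequality,
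$$\Delta\le\Delta_S+C\inf_{x>0}\Big(x\sqrt\ell+\frac{J^5\ell}{x\sqrt n}\Big)\le\Delta_S+CJ^{5/2}(\ell^3/n)^{1/4}.$$
Since $\omega(L)\ge1/L$, the bound in (i) is at least $c(\ell^7/n)^{1/6}$. Also $\varepsilon_a\ge\ell n^{-(a-1)/(2a+2)}$, and this exponent is below $1/4$ for $a<3$. Both bounds absorb the last term, so it suffices to estimate $\Delta_S$.

We may assume $L\le n$. Then (i) follows from Proposition A.5 and (B.1).

For (ii), assume that $\varepsilon_a\le1$ and take $L=\lceil(n/\ell)^{1/(a+1)}\rceil$. Then
$$\varepsilon_a\asymp L\ell^{3/2}/\sqrt n\asymp\sqrt{n\ell}\,L^{-a}\asymp\ell L^{(1-a)/2}.\tag{B.2}$$
If $a<2$, we have $\omega(L)\le CL^{1-a}$, and (i) gives the claim. ∎

**Proof of Proposition 3.2(ii) for $2\le a<3$.** Keep this $L$ and let $n$ be large. Since $\varepsilon_a\le1$, we have $\ell\le n^{1/5}\le L\le2n^{1/3}$.

We use the Gaussian comparison bound of Chernozhukov et al. (2022, Proposition 2.1). If the covariance matrices of two centered Gaussian vectors differ entrywise by at most $\theta$, and one has unit diagonal, their rectangle probabilities differ by at most $C\ell\sqrt\theta$. By (B.1), replacing $R$ by $\operatorname{Cov}(S)/n$ costs $C\ell\sqrt{J/n}\le C\varepsilon_a$.

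Rescale the coordinates so that this new $R$ has unit diagonal, and append the negatives. Absorb the bounded scale factors into $\xi_{jt}$, and set $\xi_{jt}=0$ for $t>n_j$. By (A.5), (A.6), Lemma A.2(iii) and (B.2), it remains to prove that
$$\int_0^1I(u)\,du\le C\varepsilon_a,\qquad I(u)=(un)^{-3/2}\sup_y\Big|\sum_{j,k,m}\kappa_{jkm}\,\mathrm E\partial_{jkm}f(N)\Big|,\tag{B.3}$$
where $f=f_{y,\lambda}$ and $\lambda=L/\sqrt{un}$.

The idea is to approximate $\kappa$ by a covariance with $S$ and remove one derivative by integration by parts. For an integer $1\le H\le L$, let
$$Q_{km}=\sum_{|s-t|<H}\xi_{ks}\xi_{mt}.$$

*Step 1: Approximating $\kappa$.* By Lemma B.1,
$$|\mathrm E[\xi_{kt}\xi_{m,t+s}]|\le C(1+\max\{|s|,|s+h_m-h_k|\})^{-a}.$$
Hence $|R_{km}|\le C(1+|h_k-h_m|)^{1-a}$, and $|R_{km}|>1/2$ forces $|h_k-h_m|\le C$. Call three coordinates *close* if all their correlations exceed $1/2$ in absolute value.

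For close coordinates, consider times $t_1,t_2,t_3$ with range $g$. Either the first or the last is at least $g/2$ away from the others. As the lags differ by at most $C$, Lemma B.1 gives
$$|\mathrm E[\xi_{jt_1}\xi_{kt_2}\xi_{mt_3}]|\le C(1+g)^{-a}.$$

Triples with range below $H$ occur both in $\kappa_{jkm}$ and in $\operatorname{Cov}(S_j,Q_{km})$. There are $O(ng)$ triples of each range $g\in[H,L]$. Among those with range above $L$, $\kappa_{jkm}$ contains $O(nL^2)$ in total by (A.1), and the covariance contains $O(nH)$ of each range. Therefore
$$|\kappa_{jkm}-\operatorname{Cov}(S_j,Q_{km})|\le Cn\sum_{g=H}^{2L}g^{1-a}\qquad\text{for close }j,k,m.\tag{B.4}$$

For arbitrary coordinates, (A.1) and the cumulant bound give $|\kappa_{jkm}|\le Cn\sum_{g=1}^{L}g^{1-a}$, and they bound the left side of (B.4) by $CnJ$.

*Step 2: Variances.* Let $\widetilde Q_{km}=Q_{km}-\frac12R_{km}(Q_{kk}+Q_{mm})$. We claim that
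$$\operatorname{Var}Q_{km}\le CnH,\qquad\operatorname{Var}\widetilde Q_{km}\le Cn\{(1-R_{km}^2)^2H+H^{3-a}\}.\tag{B.5}$$

Let $\eta_\pm=(\xi_{kt}\pm\xi_{mt})_t$ have covariance matrices $\Gamma_\pm$, and let $\mathbf A=(\mathbf 1\{|s-t|<H\})_{s,t}$. The variance of $\eta_\pm^\top\mathbf A\eta_\pm$ equals $2\operatorname{tr}((\mathbf A\Gamma_\pm)^2)$ plus a sum of fourth cumulants.

Each cumulant involves two pairs of summands, with distance below $H$ within each pair. There are at most $Cn\min(g+1,H)^2$ such quadruples of spread $g$. For $g<H$ this is (A.1), and for $g\ge H$ the split must separate the two pairs. Thus, with the Frobenius norm,
$$\operatorname{Var}(\eta_\pm^\top\mathbf A\eta_\pm)\le2\|\mathbf A\Gamma_\pm\|_F^2+CnH^{3-a}.$$
The matrices $\Gamma_\pm$ have bounded absolute row sums, and $\|\mathbf A\|_F^2\le2nH$. Polarization proves the first claim in (B.5), and also the second when $|R_{km}|\le1/2$.

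Suppose that $|R_{km}|>1/2$. Restricting time to $t\le n'=\min(n_k,n_m)$ drops boundedly many summands and changes each form by $O(H)=O(\sqrt n)$. Now $\Gamma_\pm$ is Toeplitz, with entries $\gamma_\pm(s)=O((1+|s|)^{-a})$, and
$$n'\sum_s\gamma_\pm(s)=\operatorname{Var}(S_k\pm S_m)+O(J)=2n(1\pm R_{km})+O(J).$$
Shifting the columns of $\mathbf A$ by $s$ changes $O(n|s|)$ entries. Since $\sum_s\sqrt{|s|}\,|\gamma_\pm(s)|\le C$, we obtain
$$\|\mathbf A\Gamma_\pm\|_F\le C(1\pm R_{km})\sqrt{nH}+C\sqrt n.$$
The second claim now follows from the identity
$$4\widetilde Q_{km}=(1-R_{km})\,\eta_+^\top\mathbf A\eta_+-(1+R_{km})\,\eta_-^\top\mathbf A\eta_-.$$

*Step 3: Integration by parts.* Let $(N,W)$ be centered Gaussian with the covariance of $(S,Q)/\sqrt n$. Define $\widetilde W$ from $W$ as $\widetilde Q$ was defined from $Q$, so that $\widetilde W_{kk}=0$. Two Gaussian integrations by parts give
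$$\begin{aligned}\frac1n\sum_{j,k,m}\operatorname{Cov}(S_j,Q_{km})\,\mathrm E\partial_{jkm}f(N)&=\sum_{k,m}\mathrm E[W_{km}\partial_{km}f(N)]\\&=\sum_{k\ne m}\mathrm E[\widetilde W_{km}\partial_{km}f(N)]+\sum_k\mathrm E\big[(N_kW_{kk}-\mathrm E[N_kW_{kk}])\,\partial_kf(N)\big].\end{aligned}$$

By (B.5), the standard deviation of $\widetilde W_{km}$ is at most $CH^{(3-a)/2}+C(1-R_{km}^2)\sqrt H$. Lemma A.4(iii) bounds the contribution of the first part by $C\ell H^{(3-a)/2}/\lambda$.

For the second part and for the last sum, truncate the standardized Gaussian factors at $C\sqrt{J\ell}$. The tails contribute $O(1)$, because the derivatives of $f$ involved are at most $n$. Lemma A.4(i) and (ii) bound the rest by $CJ\ell^{3/2}\sqrt H$.

*Step 4: Integration over $u$.* We bound the error from Step 1 by Lemma A.4(i) for close coordinates. Any other triple contains a pair with $1-R_{km}^2\ge3/4$, so Lemma A.4(ii) applies. Together with Step 3, this gives
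$$I(u)\le C\Big\{\frac{\sqrt{n\ell}}{\sqrt u\,L^2}\sum_{g=H}^{2L}g^{1-a}+\frac{J\ell}{uL}+\frac{\ell H^{(3-a)/2}}{uL}+\frac{J\ell^{3/2}\sqrt H}{u^{3/2}\sqrt n}\Big\}.$$

Choose $H=\lceil Lu^{1/(a-1)}\rceil$. For $u\le u_0=L^{1-a}$ we have $H=1$. In this range, the bound on $\kappa$ and Lemma A.4(i) show that the first term alone suffices.

Since $H\le g$ means $u\le(g/L)^{a-1}$, the first term has integral at most
$$C\sqrt{n\ell}\,L^{-2}\sum_{g=1}^{2L}g^{1-a}(g/L)^{(a-1)/2}\le C\sqrt{n\ell}\,L^{-a}.$$
On $[u_0,1]$ we have $H\le2Lu^{1/(a-1)}$. The third term therefore contributes at most
$$C\ell L^{(1-a)/2}\int_0^1u^{(3-a)/(2a-2)-1}\,du\le C\ell L^{(1-a)/2}.$$
The second and fourth terms each contribute at most $CJ^2\ell/L$. This is $O(\ell L^{(1-a)/2})$, because $a<3$ and $L\ge n^{1/5}$. By (B.2), we have proved (B.3). ∎

**Proof of Corollary 3.3.** Part (c) is immediate from Proposition 3.2(ii).

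For the others, fix $\eta>0$ and take $L=\lceil\eta\sqrt n/\ell^{3/2}\rceil$. Proposition 3.2(i) gives $\Delta\le C(\eta+\ell^2\omega(L)/\eta)+o(1)$. In both cases,
$$\ell^2\omega(L)\le\ell^2\Big(CL^{-1/2}+\sum_{h>\sqrt L}\beta_h^*\Big)\to0.$$
Let $n\to\infty$ and then $\eta\to0$. ∎

**Proof of Proposition 3.5.** Let $\widetilde\sigma_j^2$ be the estimator with the true scores. By Lemma B.1, its bias is $O(\omega(b))$. For each $0\le s<b$, the centered products $\xi_{jt}\xi_{j,t+s}$ form an array. Lemma A.3 gives
$$\mathrm E\max_j|\widetilde\sigma_j^2-\sigma_j^2|\le C\big(\omega(b)+b\sqrt{\ell/n}\big)=o(1/\ell).$$

The Bartlett matrix is positive semidefinite with norm at most $b$. Hence $|\widehat\sigma_j-\widetilde\sigma_j|\le C\sqrt b\,D$ on $\{D\le c\}$.

The hypotheses imply $\ell\le b\le\sqrt n/\ell^{3/2}$ for large $n$, and thus $\ell\le n^{1/5}$. By Lemma B.2,
$$\ell\sqrt b\,D=O_{\mathrm P}\big(J^{5/2}\ell^{3/4}n^{-1/4}\big)=o_{\mathrm P}(1).\tag{B.6}$$
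This proves the claim. ∎

**Proof of Proposition 3.6.** We use the device of two independent bootstrap replicates; see Bücher and Kojadinovic (2019).

The hypotheses imply $\ell^7=o(n)$. Therefore $\theta_n=\omega(b)+\sqrt{b\ell/n}$ is $o(\ell^{-2})$. Choose $L\ge b$ such that $\eta=L\ell^{3/2}/\sqrt n\to0$ and $\ell^2\theta_n/\eta\to0$. Then $\Delta\to0$ by Proposition 3.2(i).

Let $S^e$ be the sum in (B.1) with $\xi_{jt}$ multiplied by $e_{\lceil t/b\rceil}$. Let $e'$ be an independent sequence of signs. Given the signs, $(S^e,S^{e'})$ is an array sum.

By Lemma B.1, pairs of times in different blocks contribute $O(n\omega(b))$ to each covariance. The covariance matrices of $S^e$ and $S^{e'}$ are therefore $nR+O(n\omega(b))$. Their cross-covariance is $\sum_qe_qe_q'\Gamma_q+O(n\omega(b))$, with deterministic matrices satisfying $|\Gamma_q|_\infty\le Cb$. By Hoeffding's inequality, the largest entry of this sum has mean $O(\sqrt{nb\ell})$.

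Apply Proposition A.5 conditionally on the signs and average. Over rectangles, $(S^e,S^{e'})/\sqrt n$ is within $o(1)$ of two independent copies of $N$.

Let $F$ be the distribution function of $|N|_\infty$, and $F^*$ that of $|S^e|_\infty/\sqrt n$ given the data. We have shown that $\mathrm EF^*(x)-F(x)$ and $\mathrm EF^*(x)^2-F(x)^2$ tend to zero uniformly in $x$. Evaluating at finitely many quantiles of the continuous function $F$ and using monotonicity gives $\sup_x|F^*(x)-F(x)|\to0$ in probability.

Estimating the scores changes the bootstrap maximum by $O_{\mathrm P}(\sqrt{b\ell}\,D)$, again by Hoeffding's inequality. This is $o_{\mathrm P}(\ell^{-1/2})$ by (B.6). The original and bootstrap maxima are $O_{\mathrm P}(\sqrt\ell)$, so by Proposition 3.5 studentization also changes each by $o_{\mathrm P}(\ell^{-1/2})$.

These changes are negligible, because $F$ is $C\sqrt\ell$-Lipschitz. Hence $F(c^*)\to1-\alpha$ in probability, and $F$ evaluated at the studentized maximum is asymptotically uniform on $[0,1]$. The claim follows. ∎

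## C A Binary Time Series Attaining the Bound

The example combines a leading component with rare shifts, as do the lower bounds for independent sums in Chernozhukov et al. (2026). Here a shift is a long stretch during which two binary series keep agreeing or keep disagreeing.

**Proof of Proposition 3.4.** Let $m$ be the largest integer such that $2m^2\le p$ and $(\log 3m)^{3a+1}\le n^{a-1}$. For large $n$, we have $m\ge1$. We construct $2m^2$ coefficients and repeat one of them to reach $p$. In this proof, put
$$\ell=\log(3m),\qquad L=\lfloor(n/\ell)^{1/(a+1)}\rfloor,\qquad\eta=L\ell^{3/2}/\sqrt n .$$
Then $c\min\{1,\varepsilon_a\}\le\eta\le1$ and $L\ge n^c$. Let $\pi=\theta\ell/n$, where $\theta\le1/2$ is a small constant. Below, $c$ and $C$ do not depend on $\theta$, and all $o(\cdot)$ terms are uniform in $m$.

*Construction.* Mark each integer independently with probability $\pi$. Call $t$ *covered* if $(t-L,t]$ contains a mark, and let $s(t)$ be the latest one. Take independent fair signs $Y_t,\zeta_{tu},\zeta'_{tv}$ for $u,v\le m$, independent of the marks. For $j=(u,v,\pm)$, define
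$$e_{tj}=\begin{cases}\zeta_{tu},&t\text{ not covered},\\ \pm\zeta'_{s(t),v},&t\text{ covered},\end{cases}\qquad X_{tj}=Y_te_{tj}.$$
Let $Z_t$ consist of $Y_t$ and all $X_{tj}$. The $j$-th coefficient is that of $(X_{tj},Y_t)$.

*Assumptions.* Resample all randomness at times $t\le0$. This changes $(Z_t)_{t\ge h}$ with probability at most $2L\pi\le L^{-a}$, and not at all if $h\ge L$. Thus $\beta_h\le h^{-a}$ and $\sum_{h\ge0}\beta_h\le2$.

Each pair $(X_{tj},Y_t)$ is uniform on $\{-1,1\}^2$. So $\delta_j=0$, $\nu=3/4$ and $\xi_{jt}=c_\delta e_{tj}$, where $c_\delta=\frac12,\frac34,2,1,1$ for $\tau,\rho,\gamma,\tau_b,\rho_b$.

The uncovered and covered parts of $e_{tj}$ are uncorrelated. Their long-run variances are $s_0^2=(1-\pi)^L$ and $s_1^2=\pi\,\mathrm E\Lambda^2$, where $\Lambda\le L$ is the number of times assigned to a given mark. Since $\Lambda=L$ with probability at least $1/2$,
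$$\pi L^2/2\le s_1^2\le\pi L^2 .$$
With $s^2=s_0^2+s_1^2$, we get $\sigma_j^2=c_\delta^2s^2\ge1/8$.

*The Gaussian probability.* Let $M,M'$ be independent copies of the largest absolute value among $m$ independent standard normal variables. Then $s|N|_\infty$ has the law of $s_0M+s_1M'$.

Let $F=(2\Phi-1)^m$ be the distribution function of $M$, where $\Phi$ is now the standard normal distribution function. Let $t_0\asymp\sqrt\ell$ be the median of $M$. The function $F$ is log-concave and $C\sqrt\ell$-Lipschitz. By Mills' inequality,
$$(\log F)'(t_0)\ge2m\,t_0(1-\Phi(t_0))=m\,t_0(1-2^{-1/m})\ge t_0/2 .$$
Consequently,
$$F(t_0-s_1t_0)\le\tfrac12e^{-s_1t_0^2/2}\le\tfrac12-c\sqrt\theta\,\eta.$$
Replacing $t_0$ by $t_0/s_0$ costs $O(\ell L\pi)=o(\eta)$ in probability. Splitting according to whether $M'\ge t_0$, we obtain
$$\mathrm P(s|N|_\infty\le t_0)\le\mathrm P(M+s_1M'\le t_0/s_0)\le\tfrac12-c\sqrt\theta\,\eta+o(\eta).\tag{C.1}$$

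*The sampling probability.* Write $e,x,y$ for the sample means of $e_{tj},X_{tj},Y_t$. Direct calculation for a $2\times2$ table gives
$$\widehat\tau=\frac{n(e-xy)}{2(n-1)},\qquad\widehat\rho=\frac{3(e-xy)}4,\qquad\widehat\gamma=\frac{2(e-xy)}{1+e^2-x^2-y^2},$$
$$\widehat\tau_b=\widehat\rho_b=\frac{e-xy}{\sqrt{(1-x^2)(1-y^2)}}.$$
Since $|\widehat\delta_j|\le1$, in all five cases
$$|\widehat\delta_j|/c_\delta\le|e|+C(x^2+y^2+1/n).$$
Each single series $(X_{tj})_t$ consists of independent fair signs. By Hoeffding's inequality, the last term is at most $\theta L\ell/n$ for all $j$, except with probability $Cm^2e^{-c\theta L\ell}=o(\eta)$.

Let $V$ be the number of covered times in $\{1,\dots,n\}$. Then $\mathrm EV\le\theta L\ell$, and for every $j$,
$$n|e|\le\max_u\Big|\sum_{t\le n}\zeta_{tu}\Big|+2V.$$

Tusnády's lemma (Bretagnolle and Massart, 1989) couples a sum of $n$ fair signs with a standard normal $N_0$ so that its absolute value is at most $2+\sqrt n|N_0|$. We may therefore bound the maximum by $2+\sqrt nM$, with $M$ independent of $V$. Hence
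$$\mathrm P(s|T|_\infty\le t_0)\ge\mathrm EF\Big(t_0-\frac{2+2V+\theta L\ell}{\sqrt n}\Big)-o(\eta)\ge\tfrac12-C\theta\eta-o(\eta).\tag{C.2}$$

By (C.1) and (C.2), $\Delta\ge(c\sqrt\theta-C\theta)\eta-o(\eta)$. Choosing $\theta$ small and then $n_0$ large completes the proof. ∎
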